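# A Direct Proof of the Quadratic Rate for TOP Kernels with Square-Integrable Tangent Features

Claude

*Autonomous unpublished manuscript*

Tsuda, Kawanabe, Rätsch, Sonnenburg, and Müller (2002) introduced the TOP kernel, whose features are the posterior log-odds of a probabilistic model and its gradient. Their main result says that the best logistic regressor on these features recovers the posterior with an error quadratic in the parameter error. The original argument passes to the log-odds and needs a bound on its Hessian. We instead compare the two probabilities directly: their difference has a double zero. We assume that the posterior has bounded first and second derivatives and that the gradient features have bounded second moment. The latter follows from the former when the log-odds is bounded. We also show that the result is false if the moment condition is dropped and the posterior is only required to lie strictly between 0 and 1. No moment of order below two suffices.

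## 1 Introduction

A probabilistic model with an estimated parameter $\hat\theta$ can be used for classification in two ways. One can threshold its posterior probability, which gives the plug-in rule. Or one can extract features from the model and apply a linear classifier, as with the Fisher kernel (Jaakkola & Haussler, 1999), whose asymptotics were studied by Tsuda, Akaho, Kawanabe, and Müller (2004). The TOP kernel (Tsuda et al., 2002) takes its features from the posterior log-odds. Smith and Gales (2002) proposed closely related features based on the likelihood ratio.

The main result of Tsuda et al. (2002, section 4.2) compares the two approaches. If $\theta^*$ is the true parameter, the plug-in posterior has error $O(\|\hat\theta-\theta^*\|)$, while TOP features with optimal weights give $O(\|\hat\theta-\theta^*\|^2)$. The same bounds hold for the excess classification error. The posterior is assumed to have bounded first and second derivatives. It is also assumed to lie strictly between 0 and 1, with the stated purpose of keeping the log-odds from diverging.

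The last assumption can be read in two ways. Read uniformly, it says that the log-odds is bounded. We prove the whole result in this case, with explicit constants, and more generally whenever the gradient features have bounded second moment near $\theta^*$. The proof is one application of Taylor's formula to one scalar function. Read pointwise, the assumption says only that the log-odds is finite. The result is then false, as we show with a regular one-parameter model.

The features, the performance measures, and the choice of weights are all due to Tsuda et al. (2002). Comparing a smooth family with an exponential family tangent to it is a classical idea (Efron, 1975). What we add is the comparison on the probability scale, the moment condition it leads to, and the counterexample.

## 2 Performance Measures

We first fix the notation. The input $x\in\mathcal X$ and the label $y\in\{-1,+1\}$ follow the member $\theta^*\in\mathbb R^p$ of a model $p(x,y\mid\theta)$, and $E_x$ is the expectation under this distribution. Write

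$$P(x,\theta)=P(y=+1\mid x,\theta),\qquad P^*(x)=P(x,\theta^*),\qquad F(t)=\frac1{1+e^{-t}}.$$

Gradients are taken in $\theta$, and matrices carry the operator norm.

A score $g:\mathcal X\to\mathbb R$ predicts $+1$ if $g(x)>0$ and $-1$ otherwise.[^1] Let $L(g)$ be its error probability. The Bayes rule predicts $+1$ exactly when $P^*(x)>1/2$, and its error is $L^*$. A feature extractor $f$ is assessed by

$$R(f)=\inf_{w\ne0,\,b}L(w^\top f+b),\qquad D(f)=\inf_{w,\,b}E_x\bigl|F(w^\top f(x)+b)-P^*(x)\bigr|. \tag{2.1}$$

The two measures are linked by a standard inequality (Devroye, Györfi, & Lugosi, 1996, theorem 2.2), whose proof we recall. Given $x$, the two possible predictions err with probabilities $P^*$ and $1-P^*$. So if $W$ is the set where $g$ disagrees with the Bayes rule,

$$L(g)-L^*=E_x\bigl[\,|2P^*-1|\,\mathbf 1_W\bigr]. \tag{2.2}$$

On $W$, the number $1/2$ lies between $F(g)$ and $P^*$. Hence

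$$L(g)-L^*\le 2E_x|F(g)-P^*|. \tag{2.3}$$

[^1]: Tsuda et al. (2002) never count a zero score as an error. This can only lower the error, so our upper bounds also hold under their convention. So does the lower bound of section 5, where zero scores have probability zero for every $w\neq0$.

## 3 The TOP Kernel

For $0<P<1$, the posterior log-odds $v$ is defined by

$$P(x,\theta)=F(v(x,\theta)). \tag{3.1}$$

The TOP kernel is the inner product of the feature vectors

$$f_{\hat\theta}(x)=\bigl(v(x,\hat\theta),\ \nabla v(x,\hat\theta)^\top\bigr)^\top. \tag{3.2}$$

It is compared with the plug-in rule, whose errors are

$$R_\pi(\hat\theta)=L(v(\cdot,\hat\theta)),\qquad D_\pi(\hat\theta)=E_x|P(x,\hat\theta)-P^*(x)|.$$

The only earlier argument for the quadratic rate that we know of is the original one. It uses the Lipschitz continuity of $F$ to replace the error in probability by the error in log-odds, expands $v$, and treats the remainder as quadratic. The derivative assumptions, however, concern $P$. To complete the argument, one must also compute

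$$\nabla^2v=\frac{\nabla^2P}{P(1-P)}+\frac{(2P-1)\,\nabla P\,\nabla P^\top}{P^2(1-P)^2} \tag{3.3}$$

and bound it by an integrable function of $x$ along the segment from $\hat\theta$ to $\theta^*$. This step is not in the original article. It can be carried out when $v$ is bounded. One could also adopt such a bound as a new hypothesis, a variant we do not pursue.

The proof below needs neither the passage to log-odds nor equation 3.3. It uses $v$ and its gradient only at the point $\hat\theta$.

## 4 A Direct Proof

**4.1 Statement.** Let $U$ be an open convex set containing $\theta^*$. We assume the following for all $\theta\in U$.

**(A)** For all $x$, the posterior is twice differentiable in $\theta$, with $0<P<1$, $\|\nabla P\|\le B_1$, and $\|\nabla^2P\|\le B_2$.

**(B)** $E_x\|\nabla v(x,\theta)\|^2\le V$.

Condition A consists of the original assumptions on the posterior. If the log-odds is bounded, condition B follows from it. Indeed, $P(1-P)$ is then at least some $\kappa>0$, and $\nabla P=P(1-P)\nabla v$ shows that $V=(B_1/\kappa)^2$ will do.

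**Theorem.** *Assume A and B. Let $\hat\theta\in U$, $h=\theta^*-\hat\theta$, and $C=B_2/2+V/8$. Then*

$$D(f_{\hat\theta})\le C\|h\|^2,\qquad R(f_{\hat\theta})-L^*\le 2C\|h\|^2. \tag{4.1}$$

*For the plug-in rule,*

$$D_\pi(\hat\theta)\le B_1\|h\|,\qquad R(f_{\hat\theta})\le R_\pi(\hat\theta)\le L^*+2B_1\|h\|. \tag{4.2}$$

*In particular, if an estimator from $n$ samples satisfies $\|h\|=O_p(n^{-1/2})$, then $D(f_{\hat\theta})$ and $R(f_{\hat\theta})-L^*$ are $O_p(n^{-1})$, while $D_\pi(\hat\theta)$ and $R_\pi(\hat\theta)-L^*$ are $O_p(n^{-1/2})$.*

**4.2 Proof.** Fix $x$, put $u=h^\top\nabla v(x,\hat\theta)$, and consider the gap

$$G(t)=P(x,\hat\theta+th)-F\bigl(v(x,\hat\theta)+tu\bigr),\qquad 0\le t\le1. \tag{4.3}$$

Since $P=F(v)$, we have $G(0)=0$, and $G'(0)=0$ by the chain rule. Since $|F''|=F(1-F)|1-2F|\le1/4$, Taylor's formula gives

$$|G(1)|\le\tfrac12\sup_t|G''(t)|\le\tfrac12B_2\|h\|^2+\tfrac18u^2. \tag{4.4}$$

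By condition B, $E_xu^2\le V\|h\|^2$, so $E_x|G(1)|\le C\|h\|^2$. But $G(1)=P^*(x)-F(w^\top f_{\hat\theta}(x))$ for the nonzero vector $w=(1,h^\top)^\top$. This proves the first bound in equation 4.1, and equation 2.3 gives the second.

For the plug-in rule, the mean value theorem gives $D_\pi\le B_1\|h\|$, and equation 2.3 gives the upper bound on $R_\pi$. The weights $(1,0,\dots,0)^\top$ with $b=0$ reproduce this rule, so $R(f_{\hat\theta})\le R_\pi$. The stochastic orders follow because $\hat\theta\in U$ with probability tending to one. ∎

**4.3 Exponential Families.** For completeness, we recall the exact case noted by Tsuda et al. (2002), which needs none of the bounds in A and B. Suppose that both classes follow exponential families and that $\theta$ consists of their natural parameters and the class prior. Then $v(x,\theta)=\theta^\top T(x)+c(\theta)$ for some functions $T$ and $c$, so

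$$v(x,\theta^*)-v(x,\hat\theta)-u=c(\theta^*)-c(\hat\theta)-h^\top\nabla c(\hat\theta)$$

does not depend on $x$. Taking this constant as the bias $b$ gives $D(f_{\hat\theta})=0$ and $R(f_{\hat\theta})=L^*$.

## 5 Counterexample with an Artificial Model

In this section, which the proof above does not use, we show that condition B cannot be omitted and that its exponent cannot be lowered.

**Proposition.** *Let $1\le q<r<2$. There is a regular model with $\theta\in\mathbb R$ and $\theta^*=0$ that satisfies A on $\mathbb R$ and has $\sup_\theta E_x|\partial_\theta v|^q<\infty$, but for which*

$$R(f_{\hat\theta})-L^*\ge c|\hat\theta|^r,\qquad D(f_{\hat\theta})\ge\tfrac c2|\hat\theta|^r\qquad(0<|\hat\theta|\le1), \tag{5.1}$$

*with a constant $c>0$.*

The model has two parts. On the first, an accurate classifier must give some weight to the gradient feature. On the second, this feature is so large that the same weight causes errors.

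*Proof.* Choose $0<\varepsilon<1/q-1/r$. Let $x=(k,s,\phi)$ have independent coordinates, uniform on $\{-1,0,1\}$, on $(0,1)$, and on the circle $\mathbb R/2\pi\mathbb Z$, whatever the value of $\theta$. Put $a=s^{1/(r-1)}$ and $\omega=s^{-\varepsilon-1/r}$, and define

$$v(x,\theta)=\begin{cases}ka+\theta\cos\phi,&k=\pm1,\\[2pt] -2s^{-\varepsilon}+\sin(\phi+\theta\omega),&k=0.\end{cases} \tag{5.2}$$

Then $|\partial_\theta v|\le\omega$, and $E_x\omega^q<\infty$ by the choice of $\varepsilon$. Condition A and regularity are checked in the appendix. The Bayes rule predicts $k$ when $k=\pm1$. It predicts $-1$ when $k=0$, since there $v\le-1$.

Write $\delta=|\hat\theta|$, and take any score $g=w_0v(x,\hat\theta)+w_1\partial_\theta v(x,\hat\theta)+b$. By equation 2.3, it suffices to prove $L(g)-L^*\ge c\delta^r$ with $c$ independent of $g$ and $\hat\theta$. The set

$$S=\{k\ne0,\ \ \delta/8\le a\le\delta/4,\ \ |\cos\phi|\ge1/2\}$$

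has probability $c_1\delta^{r-1}$, where $c_1=\frac49(4^{1-r}-8^{1-r})>0$. The measure-preserving maps $k\mapsto-k$ and $\phi\mapsto\phi+\pi$ divide $S$ into groups of four points. There are two cases.

First, suppose that $g$ disagrees with the Bayes rule somewhere in every group. Then it does so on at least a quarter of the mass of $S$. On $S$ we have $|2P^*-1|=\tanh(a/2)\ge a/3\ge\delta/24$. Equation 2.2 gives $L(g)-L^*\ge c_1\delta^r/96$.

Otherwise, $g$ agrees with the Bayes rule on some whole group. There $g=w_0ka+m\cos\phi+b$ with $m=w_0\hat\theta+w_1$, and the four sign conditions give

$$w_0>0,\qquad \tfrac12|m|+|b|\le|m\cos\phi|+|b|\le w_0a\le\tfrac14w_0\delta.$$

Rescale $g$ so that $w_0=1$, which does not change $L(g)$. Then $|\hat\theta+w_1|\le\delta/2$, so $|w_1|\ge\delta/2$, and also $|b|\le1$.

Now consider the points with $k=0$, and put $\psi=\phi+\hat\theta\omega$. Given $s$, this angle is uniform, so $\operatorname{sign}(w_1)\cos\psi\ge1/2$ with probability $1/3$. On that event,

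$$g=-2s^{-\varepsilon}+\sin\psi+w_1\omega\cos\psi+b\ \ge\ s^{-\varepsilon}\bigl(\tfrac14\delta s^{-1/r}-4\bigr).$$

The right side is positive for $s<(\delta/16)^r$. Thus $g$ disagrees with the Bayes rule on a set of probability $\frac19(\delta/16)^r$, on which $|2P^*-1|\ge\tanh(1/2)>1/3$. Equation 2.2 gives $L(g)-L^*\ge(\delta/16)^r/27$. ∎

The model admits an estimator for which $\sqrt n\,\hat\theta$ has a nondegenerate normal limit (see the appendix). For this estimator, $n|\hat\theta|^r\to\infty$ in probability. By equation 5.1, neither $D(f_{\hat\theta})$ nor $R(f_{\hat\theta})-L^*$ is $O_p(n^{-1})$.

## 6 Conclusion

Logistic regression on the TOP features is tangent to the posterior model at $\hat\theta$. Under conditions A and B, this fact and Taylor's formula give the quadratic rate. These conditions cover the original theorem with bounded log-odds, and under A alone no exponent above one can be guaranteed. As in the original analysis, the bounds concern optimal weights and do not include the error of learning the weights from data.

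## Appendix: Regularity of the Artificial Model

We check the remaining properties of the model in equation 5.2. Every derivative of $F$ equals $F$ times a polynomial in $F$, and in particular $|F'|,|F''|\le F$.

For $k=\pm1$, the log-odds is affine in $\theta$ with slope at most 1 in absolute value. Hence each $\theta$-derivative of $P$ is bounded. For $k=0$, we have $|\partial_\theta^jv|\le\omega^j$ for $j\ge1$, and $P\le e^v\le\rho$, where $\rho=\exp(-s^{-\varepsilon})$. The chain rule gives

$$|\partial_\theta^jP|\le C_j\,\omega^j\rho. \tag{A.1}$$

The right side is bounded in $s$, because $\omega$ is a power of $1/s$. This proves condition A and justifies differentiating the density under the integral sign.

Up to a constant, the log-likelihood is $\ell=\log F(yv)$, and $\partial_\theta\ell=(\mathbf 1_{y=+1}-P)\,\partial_\theta v$. For $k=\pm1$, each derivative of $\ell$ is bounded. For $k=0$,

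$$|\partial_\theta^j\ell|\le C_j'\,\omega^j(\mathbf 1_{y=+1}+\rho)\qquad(j\ge1). \tag{A.2}$$

These bounds do not depend on $\theta$. They have finite moments of all orders, since $y=+1$ has conditional probability at most $\rho$.

The Fisher information $E_x[P(1-P)(\partial_\theta v)^2]$ is therefore finite. The part $k=\pm1$ makes it positive and makes $\theta$ identifiable. So the model is regular in the classical sense of Cramér (1946, section 33.3). Under his conditions, the likelihood equation has a consistent root $\hat\theta$ such that $\sqrt n(\hat\theta-\theta^*)$ has a nondegenerate normal limit.

The same conditions hold for the samples with $k\ne0$ alone. Their log-likelihood is almost surely strictly concave, so it has at most one stationary point. The maximum likelihood estimator from these samples thus has the limit used in section 5.
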